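\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\firstpageno{1}

\begin{document}

\title{Classification in asymmetric spaces via a single union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of
Gottlieb and Ozeri for quasi-metric spaces, with the same constants.
It replaces the appeal to a sample compression theorem by one union bound
over subsets of the sample. We also correct the bound in a boundary case
where no learner can meet it, and show that a better rate is attainable
without computing any cover.
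\end{abstract}

We give a short proof of the main theorem of \citet[Theorem 7]{GO-19} on
classification in {\em quasi-metrics}, where the distance from $x$ to $x'$
may differ from the distance from $x'$ to $x$. That theorem provides a
classifier, consistent with a sample of size $n$, whose error is with
probability $1-\delta$ at most
\[
\frac{(k+1)\log n+\log(1/\delta)}{n-k}.
\]
Here $k$ is the least of four quantities
$\lambda^{\lceil\log_2(\diam/\gamma)\rceil}$, one for each choice of a class
and a direction, where $\lambda$ is a directional covering constant of the
class and $\gamma$ is a directional margin.

The original argument, the only one we know of, covers a class by $k$ balls
and invokes the compression theorem of \citet{GHS-05}. Underneath that
theorem lie two union bounds, one over subsets of a given size and one over
sizes. A further step is needed to complete the argument. The compression
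theorem concerns classifiers determined by the retained points, and a cover
does not record the radius or the direction of its balls. The obvious remedy
is to retain also a pair of points attaining the margin, and to apply the
theorem once for each of the four choices. This replaces $k$ by $k+2$ and
$\delta$ by $\delta/4$, and so misses the stated bound.

\paragraph{Our contribution.}
We retain, along with the cover, the nearest point of the other class. This
point sets the radius, and since no other retained point shares its label,
its role need not be recorded. A classifier is then just a subset of the
sample and a direction. There are at most $n^s/s!$ subsets of size $s$, and
the factors $1/s!$ pay for all sizes and both directions in one sum
(Section \ref{sec:main}). The proof needs no compression theorem, no message
encoding the radius, and no splitting of $\delta$ among sizes or classes. It
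cites nothing and does not use the triangle inequality. The saving is
entirely on the statistical side: the cover itself comes from the usual
repeated halving, as it does for Gottlieb and Ozeri.

Our statement differs from theirs in one case. When $\diam/\gamma$ is exactly
a power of two, our exponent is larger by one. A change is necessary here,
since at every such ratio the printed bound fails for all learners, even in
metric spaces (Section \ref{sec:ties}).

As a supplement, we show that keeping a whole class in place of a cover gives
error $O((k+\log(1/\delta))/n)$, with training time $O(n^2)$
(Section \ref{sec:alg}). The proof of the main theorem uses neither
Section \ref{sec:alg} nor Section \ref{sec:ties}.

\paragraph{Related work.}
Conditioning on a subsample and testing on the remaining points is the
argument of \citet{LW-86}; see also \citet{FW-95}. It was applied to nearest
neighbor classifiers in metrics and semi-metrics by \citet{GKN-14,GKN-17}.
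Covering one class by balls that avoid the other is the class cover problem
\citep{PDM-01,CC-04}. The idea of specifying a radius by a border point of the
opposite label comes from the set covering machine of \citet{MS-02}. What we
add is that a single border point, shared by all the balls, fits within the
bound of Gottlieb and Ozeri at no loss.

\citet{BHMZ-20} removed the factor $\log n$ for stable compression schemes,
and \citet{HK-21} applied this to nearest neighbor rules built on metric nets.
Section \ref{sec:alg} adapts their idea, with monotonicity in place of
stability and a random subsample in the manner of \citet{CS-89}. It also uses
the order-statistic argument of \citet{W-41}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Distances and directions.}
Let $(\X,\rho)$ be a quasi-metric space. We use only that $\rho$ is
non-negative, measurable, and satisfies $\rho(x,x)=0$. Put
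$\bar\rho(x,x')=\rho(x',x)$, and call each $d\in\{\rho,\bar\rho\}$ a
{\em direction}. For finite sets $A,B$, write $d(A,x)=\min_{a\in A}d(a,x)$ and
$d(A,B)=\min_{b\in B}d(A,b)$.

\paragraph{Balls and covering constants.}
A {\em ball} of a finite set $A$, in direction $d$, is a set
$\{x\in A: d(a,x)\le r\}$ with center $a\in A$. Let $\lambda(A,d)$ be the
least $\lambda$ such that each ball of $A$ is covered by at most $\lambda$
balls of $A$ of half its radius. Thus $\lambda(A,\rho)$ and
$\lambda(A,\bar\rho)$ are the outer-constant $\lambda^{\out}(A)$ and the
inner-constant $\lambda^{\inn}(A)$ of Gottlieb and Ozeri.

\paragraph{Samples and margins.}
The sample $S=S_+\cup S_-$ consists of $n$ independent examples from a
distribution $\mu$ on $\X\times\{-1,1\}$. A classifier $h$ has error
$\err(h)=\mu\{(x,y):h(x)\ne y\}$, and is {\em consistent} if it makes no
mistake on $S$. We write $\diam$ for the diameter of $S$; using the diameter
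of $\X$ would only weaken our upper bounds. For a label $y$ and a direction
$d$, put
\begin{equation}\label{eq:k}
\gamma_{y,d}=d(S_y,S_{-y}),\qquad
k_{y,d}=\lambda(S_y,d)^{\lfloor\log_2(\diam/\gamma_{y,d})\rfloor+1},\qquad
k=\min_{y,d}k_{y,d}.
\end{equation}
If a class is empty or $\gamma_{y,d}=0$, we set $k_{y,d}=\infty$.
These are the four terms of Gottlieb and Ozeri: the margin $\rho(S_+,S_-)$
goes with $\lambda^{\out}(S_+)$ and $\lambda^{\inn}(S_-)$, and the margin
$\rho(S_-,S_+)$ with $\lambda^{\inn}(S_+)$ and $\lambda^{\out}(S_-)$.
The exponent in \eqref{eq:k} is the least integer $\ell$ with
$\diam/2^\ell<\gamma_{y,d}$. It is at least $1$, and it equals
$\lceil\log_2(\diam/\gamma_{y,d})\rceil$ unless the ratio is a power of two.

Finally, given $0<\delta<1$, let
\[
\eps_c=\frac{(c+1)\ln n+\ln(1/\delta)}{n-c}\quad\text{for } 1\le c<n,
\]
and $\eps_c=\infty$ for $c\ge n$. This is non-decreasing in $c$. A bound with
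natural logarithms implies the same bound with binary ones.

\section{Covers with a border point and learning}\label{sec:main}

We first show that a small subset of the sample describes a consistent
classifier, and then bound the error of all such classifiers at once.

\subsection{Describing a classifier by a subset}

\begin{definition}\label{def:rule}
A subsample $T$ and a direction $d$ define a {\em rule} in two cases.
\begin{enumerate}
\item
If $T$ consists of a set $C$ of at least two examples labeled $y$ and one
example $v$ labeled $-y$, the rule predicts $y$ at $x$ exactly when
$d(C,x)<d(C,v)$.
\item
If $T=C$ is a single example labeled $y$, the rule predicts $y$ at $x$
exactly when $d(C,x)=0$.
\end{enumerate}
The members of $C$ are the {\em centers} of the rule.
\end{definition}

The labels in $T$ determine $y$, $C$ and $v$, so each pair $(T,d)$ defines at
most one rule.

\begin{lemma}\label{lem:rule}
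If $k_{y,d}<\infty$, then there is a consistent rule whose set of centers
$C\subset S_y$ satisfies $|C|\le k_{y,d}$ and $d(C,x)<\gamma_{y,d}$ for all
$x\in S_y$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_{y,d}$ and $k_{y,d}=\lambda^\ell$ as in \eqref{eq:k}.
The set $S_y$ is one ball of radius $\diam$. Each halving of the radius
multiplies the number of balls needed by at most $\lambda$, so at most
$\lambda^\ell$ balls of radius $\diam/2^\ell<\gamma$ cover $S_y$.

If $\lambda\ge2$, then $|S_y|\ge2$ and $\lambda^\ell\ge2$. Let $C$ be the set
of centers, with a second point of $S_y$ added if there is only one, and let
$v\in S_{-y}$ minimize $d(C,v)$. The rule is consistent because
\[
d(C,x)<\gamma\le d(C,v)\le d(C,x')
\qquad\text{for all } x\in S_y,\ x'\in S_{-y}.
\]
If $\lambda=1$, keep halving until the radius is below every positive distance
in $S_y$. The one center then has distance $0$ to each point of $S_y$, and
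distance at least $\gamma>0$ to each point of $S_{-y}$.
\end{proof}

\subsection{Learning via counting}

Choose $y,d$ with $k_{y,d}=k$, and let $h_S$ be the rule given by
Lemma \ref{lem:rule}. (If $k=\infty$, let $h_S$ be arbitrary.)

\begin{theorem}\label{thm:main}
Fix a quasi-metric $(\X,\rho)$, a distribution on $\X\times\{-1,1\}$, a sample
size $n\in\N$ and $0<\delta<1$. With probability at least $1-\delta$, if the
number $k$ in \eqref{eq:k} is less than $n$, then
\[
\err(h_S)\le\frac{1}{n-k}\left((k+1)\ln n+\ln\frac1\delta\right).
\]
\end{theorem}

\begin{proof}
Call a rule with $c$ centers {\em bad} if it is consistent and its error
exceeds $\eps_c$. Since $h_S$ is consistent and has at most $k$ centers, it
suffices to show that a bad rule exists with probability at most $\delta$.
Only values of $c$ with $\eps_c<1$ matter. There are none for $n\le3$, so
assume $n\ge4$.

Fix such a $c$, a direction, and a set $J$ of sample indices, where $|J|=1$ if
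$c=1$ and $|J|=c+1$ otherwise. The examples indexed by $J$ determine the rule,
if they define one, and the other examples are independent of them. So they
define a bad rule with probability at most
\begin{equation}\label{eq:one}
(1-\eps_c)^{n-|J|}\le e^{-(n-c)\eps_c}=\frac{\delta}{n^{c+1}}.
\end{equation}
For $c=1$ the inequality is immediate. For $c\ge2$, put $m=n-c-1$. Then
$m\eps_c\ge3\ln n-1\ge2$, and hence
$(1-\eps_c)^m\le e^{-m\eps_c-m\eps_c^2/2}\le e^{-(m+1)\eps_c}$.

Summing over both directions and all $J$, a bad rule exists with probability
at most
\[
2\left(n\cdot\frac{\delta}{n^2}
+\sum_{c\ge2}\binom{n}{c+1}\frac{\delta}{n^{c+1}}\right)
\le2\delta\left(\frac14+\frac1{3!}+\frac1{4!}+\cdots\right)
=2\delta\left(e-\frac94\right)<\delta .
\]
\end{proof}

This completes the proof of the main theorem. It bounds every consistent rule
in terms of its own number of centers, so it applies equally to a smallest
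cover or to one found greedily.

\paragraph{Other thresholds.}
Gottlieb and Ozeri compare $d(C,x)$ with the margin, whereas $h_S$ compares it
with $d(C,v)$ or $0$. The same proof covers the margin, and every other
consistent threshold. Given a rule, let $g_t$ predict $y$ exactly when
$d(C,x)<t$, and let $E_t$ be the set of examples on which either the rule or
$g_t$ errs. Consistency of $g_t$ forces $t\le d(C,v)$ in the first case of
Definition \ref{def:rule}, and $t>0$ in the second. On either range the sets
$E_t$ are monotone in $t$. Hence, given the examples indexed by $J$, the events
``the other examples avoid $E_t$'' are nested, and their union over all such
$t$ with $\mu(E_t)>\eps_c$ still has probability at most
$(1-\eps_c)^{n-|J|}$. So \eqref{eq:one} and the sum are unchanged, and
Theorem \ref{thm:main} holds simultaneously for all consistent $g_t$ built on
the centers and direction of $h_S$. By Lemma \ref{lem:rule}, these include
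$t=\gamma_{y,d}$.

\section{Learning without computing a cover}\label{sec:alg}

Theorem \ref{thm:main} does not say how to find its cover quickly. The
consistent polynomial-time algorithms of \citet[Section 3.1]{GO-19} replace
$k$ by $k(\lceil\ln n\rceil+1)$ or by $k^{O(1)}$. If we are willing to store
the sample, the cover is needed only in the analysis. Let $h_{y,d}$ predict
$y$ at $x$ exactly when $d(S_y,x)<\gamma_{y,d}$.

\begin{theorem}\label{thm:nocover}
Fix $y$ and $d$. With probability at least $1-\delta$, if $k_{y,d}<\infty$
then
\[
\err(h_{y,d})\le\frac{3k_{y,d}+5+3\ln(1/\delta)}{n}.
\]
\end{theorem}

\begin{proof}
Assume that $y=1$, and write $\gamma=\gamma_{y,d}$.

For the false positives: We show that their mass exceeds
$a=\frac1n\ln\frac2\delta$ with probability at most $\delta/2$. Let $p$ be the
probability of a negative label; we may assume $p>a$. Condition on all the
labels and on the positive examples, and let $t$ be the least number with
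$\mu\{(x,-1):d(S_+,x)\le t\}\ge a$. If the false positives have mass above
$a$, then $\gamma>t$, so all $n_-$ negative examples avoid this set. This has
conditional probability at most $(1-a/p)^{n_-}$. As $n_-$ is binomial with
parameters $n$ and $p$, averaging gives $(1-a)^n\le\delta/2$.

For the false negatives: For a subsample $A$ containing both labels, let
\[
F(A)=\{(x,1): d(A_+,x)\ge d(A_+,A_-)\},
\]
and let $F(A)=\emptyset$ otherwise. Then $F(S)$ is the set of false negatives.
Fix an integer $j\ge1$ and put $b_j=\frac2n\ln(2^{2j+3}/\delta)$; we may assume
$b_j<1$. Place each example in $A$ by an independent fair coin. Let $G$ be the
event that $\mu(F(A))>b_j$ and no example outside $A$ lies in $F(A)$.
Conditioning on the coins and on the examples in $A$, we get
\[
\Pr[G]\le\E\,(1-b_j)^{n-|A|}=(1-b_j/2)^n\le2^{-2j-3}\delta .
\]
Now fix a sample with $k_{y,d}=j$ and $\mu(F(S))>b_j$. With probability at
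least $2^{-j-2}$ over the coins, $A$ contains the set $C$ of
Lemma \ref{lem:rule} and a pair attaining $\gamma$. In that case
$d(A_+,A_-)=\gamma$. Then $F(A)\supset F(S)$ because $A_+\subset S_+$, and $S$
avoids $F(A)$ because $C\subset A_+$. So $G$ occurs, and we conclude that
\[
\Pr[\,k_{y,d}=j\text{ and }\mu(F(S))>b_j\,]
\le2^{j+2}\Pr[G]\le2^{-j-1}\delta .
\]
These bounds sum to $\delta/2$. It remains to note that
$n(a+b_j)=(4j+7)\ln2+3\ln\frac1\delta\le3j+5+3\ln\frac1\delta$.
\end{proof}

To choose among the four classifiers $h_{y,d}$, draw $n$ more examples and
keep the classifier with the fewest mistakes on them. Let $\eta^*$ be the
least of the four errors and $\eta$ another of them, with mistake counts $M^*$
and $M$. Let $\alpha\le\eta^*$ be the probability that, of these two
classifiers, only the better one errs on an example. Then
\[
\Pr[M\le M^*]\le\E\,2^{M^*-M}
=\Bigl(1+\alpha-\frac{\alpha+\eta-\eta^*}{2}\Bigr)^n
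\le e^{-n(\eta/2-\eta^*)}.
\]
So with probability at least $1-\delta$, the chosen classifier has error at
most $2\eta^*+\frac2n\ln\frac3\delta$. Apply this, and
Theorem \ref{thm:nocover} for each pair $(y,d)$, with $\delta/5$ in place of
$\delta$. We obtain error $O((k+\log(1/\delta))/n)$ with probability at least
$1-\delta$, using $O(n^2)$ distance computations for training and $O(n)$ per
query.

\section{Ties between radius and margin}\label{sec:ties}

The argument of Gottlieb and Ozeri takes every point of the other class to be
strictly farther than $\gamma$ from the cover, but the definition of the
margin allows equality. When $\diam/\gamma=2^j$, halving $j$ times leaves
balls of radius exactly $\gamma$, and these may contain both labels. A
standard no-free-lunch argument \citep[as in][Chapter 5]{SB-14} shows that no
other classifier can rescue the exponent $j$.

\begin{theorem}\label{thm:ties}
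Let $j\ge0$ be an integer and $\delta=1/8$. There are a finite metric space
and a sample size $n$ such that every learner has a distribution under which
the following all hold with probability greater than $\delta$:
\begin{enumerate}
\item
Both $S$ and $\X$ have diameter $2^j$, and every margin $\gamma_{y,d}$ equals
$1$.
\item
The number $k'=\min_{y,d}\lambda(S_y,d)^{j}$ satisfies $\eps_{k'}<1/8$.
\item
The learner's classifier has error greater than $1/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a large even $q$, and let $\X=\{1,\ldots,q\}^{j+1}$, $N=q^{j+1}$ and
$n=N/2$. Two words that first differ in position $i$ are at distance
$2^{j+1-i}$. This is an ultrametric of diameter $2^j$. Label each word by an
independent fair coin, and sample words uniformly.

For the first item: The number $s$ of distinct words sampled exceeds $N/8$,
except with probability at most $2^N8^{-n}=2^{-N/2}$. In that case $s>q^j$, so
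two sampled words differ in the first position and $S$ has diameter $2^j$.
Group the sampled words by their first $j$ letters. The margin is $1$ unless
every group carries a single label, which has probability at most $2^{q^j-s}$.
So the first item holds with probability tending to $1$ as $q\to\infty$.

For the second item: In any subset of $\X$, a ball is either a single word or
the set of words with a given prefix. Splitting on the next letter covers it by
at most $q$ balls of half the radius. Hence $k'\le q^j$, and for fixed $j$ we
have $\eps_{q^j}=O((\ln q)/q)$.

For the third item: At least half of the words are not sampled, and their
labels are independent of the sample. So the expected error is at least $1/4$,
and the error exceeds $1/8$ with probability at least $1/7$.

For large $q$, the three items thus hold together with probability greater
than $1/8$ over the labeling and the sample. Some fixed labeling does at least
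as well, and it gives the required distribution.
\end{proof}

\end{document}
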